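\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\V}{\mathcal V}
\newcommand{\G}{\mathcal G}
\newcommand{\GG}{\mathbb G}
\newcommand{\Nb}{\mathcal N}
\newcommand{\J}{\mathbf J}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\begin{document}
\begin{frontmatter}
\title{The Worst-Case Convergence Exponent of Push-Sum with Freely Chosen Weights Is Rational, Computable, and PSPACE-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In dynamics-based privacy-preserving push-sum, every agent chooses new mixing weights at every iteration. After a masking stage, these weights need only follow the network, sum to one, and stay above a floor $\eta$. In this paper, we determine the worst-case linear rate $\rho(\eta)$ over all such choices, for a fixed strongly connected directed network and $\eta\to0$. We prove that $1-\rho(\eta)$ has order $\eta^{\kappa}$ up to a power of $\log(1/\eta)$, where $\kappa$ is a rational number that can be computed from the network. The same holds under arbitrary switching within any family of strongly connected digraphs on the same agents. The constants depend on the network. For a bidirectional network, $\kappa$ is half the diameter, rounded up. For a directed network it need not be an integer: a network with $m+2\ge4$ agents has $\kappa=2-1/m$. Finally, we show that distinguishing $\kappa\ge3$ from $\kappa\le8/3$ is PSPACE-hard, already for a single digraph.
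\end{abstract}

\begin{keyword}
Average consensus, push-sum, time-varying weights, directed networks, joint spectral radius
\end{keyword}
\end{frontmatter}

\section{Introduction}
Average consensus allows $N$ agents to compute the mean of their initial values by local communication. On unbalanced directed networks, the standard method is push-sum \cite{KDG,Benezit}. It reaches the exact average even when the mixing weights change at every iteration. Dynamics-based privacy mechanisms exploit this freedom by letting each agent choose its weights in secret \cite{Gao,Cheng}.

In the algorithm of Cheng, Xie, Yang, L\"u and Li \cite{Cheng}, the weights used after the masking stage follow a fixed digraph, sum to one, and exceed a floor $\eta$. No distribution is prescribed, so a guarantee for the algorithm must cover every such sequence. Cheng et al.\ single out the speed of convergence as a neglected question, prove the rate $(1-\eta^{N-1})^{1/(N-1)}$, and examine the effect of the degrees numerically. Their bound depends on the network only through its size. We ask how the true worst-case rate of a given network depends on $\eta$.

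\subsection{Related Works}
The classical estimates for time-varying consensus and push-sum multiply the floor $\eta$ along paths \cite{BHOT,NO}. Angeli and Bliman \cite{AB1,AB2} sharpened this approach using the depth of spanning trees, and their work is the closest to our question. Their estimates concern classes of systems with given spanning-tree data, and do not identify the worst case of each digraph. For time-invariant chains with small transition probabilities, exact exponents come from the graph formulas of Freidlin and Wentzell \cite{FW}. For stationary random weights, the rate of push-sum is governed by a gap between Lyapunov exponents \cite{GG}, and computable bounds are given in \cite{GK}. Neither theory covers arbitrary weight sequences.

The worst case over all sequences is a joint spectral radius. In general, this quantity is not semialgebraic in the matrix entries \cite{Kozyakin}, need not be attained by a periodic product \cite{BM}, and cannot be compared with $1$ by any algorithm \cite{BT}. Deciding whether all products from a given set of stochastic matrices reach consensus is NP-hard \cite{BO}. In our setting consensus always holds, and the difficulty lies in its speed. To our knowledge, even the existence of a small-$\eta$ exponent for every digraph was not known.

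Several of our tools come from other areas. Simon's factorization forests \cite{Simon} have been used for asymptotic questions on distance automata and probabilistic automata \cite{CD,FGO}. Obtaining rational exponents from semialgebraicity follows Bewley and Kohlberg \cite{BK}. The induction on width in Lemma~\ref{L:inf} is in the spirit of work on the coin problem for branching programs \cite{BV,Steinberger}.

\subsection{Main Contributions}
Let $\rho(\eta)$ be the worst-case rate. All results concern $\eta\to0$ with the network fixed.
\begin{enumerate}[i)]
\item For every strongly connected digraph, and every family of such digraphs on the same agents, there is a computable rational $\kappa$ with
\[ \eta^{\kappa}/\log^{C}(1/\eta)\le 1-\rho(\eta)\le C\eta^{\kappa} \]
(Theorem~\ref{T:main}). The proof shows that a bounded number of nested loops suffices to generate weights that are slowest up to the logarithmic factor.
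\item We determine $\kappa$, without logarithmic loss, for all bidirectional networks and for a family of directed networks with $\kappa=2-1/m$ (Theorem~\ref{T:ex}). Four agents already give $\kappa=3/2$.
\item We prove that it is PSPACE-hard to distinguish digraphs with $\kappa\ge3$ from digraphs with $\kappa\le8/3$ (Theorem~\ref{T:hard}). Thus no polynomial-time graph parameter equals the exponent unless $\mathrm P=\mathrm{PSPACE}$.
\end{enumerate}

\emph{Notations:} $\mathbf 1$, $\mathbf I$ and $\J$ are the all-one vector, the identity matrix and the all-one matrix. Inequalities between matrices are entrywise, and $x_+=\max\{x,0\}$. The positive constants $c$ and $C$ may change from line to line. They may depend on the network but not on $\eta$. The same applies to $O(\cdot)$, $\Theta(\cdot)$ and the phrase ``for small $\eta$''.

\section{Preliminaries}
We fix the network model, recall the algorithm, and define its worst-case rate.

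\subsection{Graph Theory}
Let $\V$ be a set of $N\ge2$ agents. For a digraph $\G$ on $\V$, let $\Nb_\G[i]$ consist of $i$ and its out-neighbors.

\begin{assumption}\label{A}
$\GG$ is a nonempty family of strongly connected digraphs on $\V$, and $0<\eta\le1/N$.
\end{assumption}

\begin{definition}
A row-stochastic matrix $W$ is admissible if, for some $\G\in\GG$, one has $W_{ij}\ge\eta$ for $j\in\Nb_\G[i]$ and $W_{ij}=0$ otherwise.
\end{definition}

The setting of \cite{Cheng} is $\GG=\{\G\}$. The floor is strict there, which affects only our constants, since we may replace $\eta$ by $2\eta$. By strong connectivity, each row of a product of $r$ admissible matrices has at least $\min\{r+1,N\}$ positive entries, each at least $\eta^r$.

\subsection{Push-Sum with Freely Chosen Weights}
Let $\bar x^0$ be the average of $\mathbf x(0)$, and let $\mathbf y(0)=\mathbf 1$. The iterations $k\le K$ of \cite[Algorithm 2]{Cheng} mask $\mathbf x$ while preserving its sum. The remaining updates are
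\[ \mathbf x(k+1)=W_k^\top\mathbf x(k)\quad(k\ge K+1),\qquad \mathbf y(k+1)=W_k^\top\mathbf y(k)\quad(k\ge0), \]
with admissible $W_k$. Agent $i$ outputs $z_i=x_i/y_i$. The vector $\mathbf e=\mathbf x-\bar x^0\mathbf y$ has zero sum, and for $k\ge K+1$,
\begin{equation}\label{E:err}
\mathbf e(k+1)=W_k^\top\mathbf e(k),\qquad z_i(k)-\bar x^0=\frac{e_i(k)}{y_i(k)},\qquad \eta^{N-1}\le y_i(k)\le N.
\end{equation}
With a trivial mask, any zero-sum vector can occur as $\mathbf e(K+1)$.

\subsection{Performance Metric}
For a stochastic matrix $M$, let $\tau(M)=\frac12\max_{u,v}\|M_{u\cdot}-M_{v\cdot}\|_1$. This is the $\ell_1$ operator norm of $M$ on zero-sum row vectors. Let $\tau_T$ be its maximum over products of $T$ admissible matrices.

\begin{definition}
The worst-case rate is $\rho(\eta)=\lim_T\tau_T^{1/T}=\inf_T\tau_T^{1/T}$. The gap is $\gamma(\eta)=1-\rho(\eta)$.
\end{definition}

By the Berger--Wang formula \cite{BW}, $\rho$ is also the supremum, over all $T$ and all products of length $T$, of the $T$-th root of the spectral radius on zero-sum vectors. Hence, by \eqref{E:err}, $\rho$ is the supremum of $\limsup_k\|\mathbf z(k)-\bar x^0\mathbf 1\|^{1/k}$ over all runs, and periodic weights approach it.

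For $r=\lfloor N/2\rfloor$, any two rows of a product of length $r$ overlap, so $\tau_r\le1-\eta^r$. A matrix with weight $\eta$ on every link satisfies $\|\mu W\|_1\ge(1-2N\eta)\|\mu\|_1$. Therefore
\begin{equation}\label{E:basic}
\eta^N\le\eta^{\lfloor N/2\rfloor}/N\le\gamma(\eta)\le2N\eta .
\end{equation}
The next lemma is a simple relative of an inequality of Bochi \cite{Bochi}.

\begin{lemma}\label{L:half}
If $T\ge1$ and $\tau_T\ge1/2$, then $\gamma\le C/T$, where $C$ depends only on $N$.
\end{lemma}
\begin{proof}
There is a zero-sum trajectory $\mu_{t+1}=\mu_tW_t$ with $1/2\le\|\mu_t\|_1\le1$ for $t\le T$. By compactness and continuity of the spectral radius, there is $\delta>0$ with the following property: an operator of norm at most $1$ that moves such a vector by at most $\delta$ has spectral radius at least $1/2$.

Cover the unit ball by $Q$ sets of diameter $\delta$. If $T<Q$, then $\gamma\le Q/T$. Otherwise put $q=\lfloor T/Q\rfloor$. Two of $\mu_0,\mu_q,\dots,\mu_{Qq}$ lie in the same set. The product between them shows that $\rho^q\ge1/2$, so $\gamma\le1/q\le2Q/T$.
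\end{proof}

\section{Slow Weight Schedules}
To delay consensus, the weights must keep the positive and negative parts of the error apart. We first make this precise, and then describe a class of schedules that can be optimized algebraically.

\subsection{Two Walkers}
Fix admissible $W_0,\dots,W_{T-1}$, distinct vertices $u,v$, and colorings $\chi_1,\dots,\chi_T:\V\to\{+,-\}$. The $+$ walker starts at $u$ and the $-$ walker at $v$. Both use the transition matrices $W_t$. A walker is \emph{killed} at the first time $t\ge1$ at which $\chi_t$ gives its position the opposite sign. It then stays in an extra state $\dagger$.

\begin{lemma}\label{L:color}
Let $\tau=\tau(W_0\cdots W_{T-1})$ with $T\ge1$. The two killing probabilities always sum to at least $1-\tau$. If $\tau>0$, then $u$, $v$ and the colorings can be chosen so that each is at most $1-\tau$.
\end{lemma}
\begin{proof}
Surviving walkers end in disjoint color classes, which gives the first claim.

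For the second, let $u,v$ attain $\tau$, and let $\mu_t$ be row $u$ minus row $v$ of $W_0\cdots W_{t-1}$. Set $\chi_t(j)=+$ exactly when $\mu_t(j)>0$. The vector $(\mu_{t+1})_+$ is supported on the $+$ vertices and is at most $(\mu_t)_+W_t$. By induction, $(\mu_t)_+$ is at most the sub-probability law of the surviving $+$ walker. Its total mass at time $T$ is $\tau$. The same argument applies to $(-\mu_t)_+$.
\end{proof}

\subsection{Words and Their Cost}
A \emph{selection} for $\G$ is a map $f$ with $f(i)\in\Nb_\G[i]$ for all $i$. It defines an admissible matrix in which agent $i$ gives weight $\eta$ to each member of $\Nb_\G[i]\setminus\{f(i)\}$ and the rest to $f(i)$. A \emph{letter} is a triple $a=(\G,f,\chi)$ of a graph in $\GG$, a selection, and a coloring that applies after the step. A \emph{word} $w$ is a nonempty finite sequence of letters, $|w|$ is its length, and a \emph{factor} is a block of consecutive letters.

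We bound the killing probabilities of a word by a polynomial with nonnegative coefficients. The polynomial compares the walker's position $y$ with the position $x$ that it would have had without its latest departure from the selections. A departure stops counting once these positions coincide. The symbol $x=*$ means that no departure has occurred.

Formally, index matrices by the triples $(s,x,y)$ with
\[ s\in\{+,-\},\quad x\in\V\cup\{\dagger,*\},\quad y\in\V\cup\{\dagger\},\quad x\ne y, \]
and let $n$ be their number. Given $a$ and $s$, write $\hat\jmath=j$ if $\chi(j)=s$, and $\hat\jmath=\dagger$ otherwise. Put $\hat f(i)=\widehat{f(i)}$, $\hat f(\dagger)=\dagger$ and $\hat f(*)=*$. Let the matrices $F_a$ and $B_a$ count the transitions
\begin{align*}
F_a&:\ (s,x,y)\to(s,\hat f(x),\hat f(y)),\\
B_a&:\ (s,x,y)\to(s,\hat f(y),\hat\jmath)\qquad\text{for } y\ne\dagger,\ j\in\Nb_\G[y].
\end{align*}
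Transitions whose two new positions coincide are omitted. Define
\[ A_a(\zeta)=F_a+\zeta B_a+\zeta^{7N}\J,\qquad A_{a_0\cdots a_{T-1}}(\zeta)=A_{a_0}(\zeta)\cdots A_{a_{T-1}}(\zeta). \]
The term $\zeta^{7N}\J$ serves only to keep entries from being too small. The \emph{cost} $\Lambda_{uv}(A)$ of a matrix $A$ is the sum of its entries in the rows $(+,*,u)$ and $(-,*,v)$ and the columns with $y=\dagger$.

\begin{lemma}\label{L:cost}
For every word $w$ and all $u\ne v$, one has $\tau_{|w|}\ge1-\Lambda_{uv}(A_w(\eta))$.
\end{lemma}
\begin{proof}
Fix a sign and let $T=|w|$. Put $g_t(\dagger)=1$ and $g_t(*)=0$ for all $t$, and $g_T=0$ on $\V$. For $y\in\V$, use the letter at time $t$ to define
\[ g_t(y)=g_{t+1}(\hat f(y))+\eta\sum_{j\in\Nb_\G[y]}\big(g_{t+1}(\hat\jmath)-g_{t+1}(\hat f(y))\big)_+ . \]
Without the positive parts, this is the recursion for the killing probability. Thus $g_0$ bounds that probability from above.

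Since $g_t(x)\ge g_{t+1}(\hat f(x))$ for every $x$, the numbers $D_t(x,y)=(g_t(y)-g_t(x))_+$ satisfy
\[ D_t(x,y)\le D_{t+1}(\hat f(x),\hat f(y))+\eta\sum_{j\in\Nb_\G[y]}D_{t+1}(\hat f(y),\hat\jmath), \]
where the sum is empty for $y=\dagger$. They vanish for $x=y$. Also $D_T(x,y)\le1$, and $D_T(x,y)=0$ unless $y=\dagger$. Iterating from $D_0(*,y)=g_0(y)$ shows that the two killing probabilities sum to at most the cost. Now apply Lemma~\ref{L:color}.
\end{proof}

\subsection{Schedules with Nested Loops}
\begin{definition}
A plan is a rule for generating a random word, built as follows.
\begin{enumerate}[i)]
\item A letter is a plan.
\item The concatenation $XY$ of two plans joins independent outputs of $X$ and $Y$.
\item For $p\in(0,1]$, the loop $X^{(p)}$ draws $k\ge1$ with probability $p(1-p)^{k-1}$ and joins $k$ independent outputs of $X$.
\end{enumerate}
The size of a plan is its number of letter occurrences and loops. We write $\ell(X)=\EE|w|$ and $A_X(\zeta)=\EE A_w(\zeta)$, where $w$ is the output of $X$.
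\end{definition}

For an integer $S\ge1$, let $H_S(\eta)$ be the supremum of $\ell(X)$ over the plans of size at most $S$ such that $A_X(\eta)$ is finite and $\Lambda_{uv}(A_X(\eta))\le2^{-S-4}$ for some $u\ne v$.

\begin{lemma}\label{L:alg}
For each $S$ there is a rational $\kappa_S$, computable from $\GG$ and $S$, such that $H_S(\eta)=\Theta(\eta^{-\kappa_S})$ and $\gamma(\eta)=O(\eta^{\kappa_S})$. The constants may depend on $S$.
\end{lemma}
\begin{proof}
The count of a loop satisfies $\EE k^2\le2/p^2$. Minkowski's inequality and induction give $\EE|w|^2\le2^S\ell(X)^2$. By the Paley--Zygmund inequality, $|w|\ge\ell(X)/2$ with probability at least $2^{-S-2}$. For a plan counted in $H_S$, the cost of $w$ exceeds $1/2$ with probability at most $2^{-S-3}$. So some output has length at least $\ell(X)/2$ and cost at most $1/2$. Lemmas~\ref{L:half} and~\ref{L:cost} yield
\[ H_S(\eta)\le C/\gamma(\eta)<\infty. \]
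A letter with $f$ the identity, $\chi(u)=+$ and $\chi(v)=-$ has cost $O(\eta)$. Hence $H_S\ge1$ for small $\eta$.

Apart from the loop parameters, there are finitely many plans of size at most $S$. For each, $\ell(X)$ is a rational function of these parameters. The condition on $A_X(\eta)$ holds exactly when nonnegative matrices $Z$ can be attached to all subplans so that
\[ Z_a=A_a(\eta),\qquad Z_{YY'}=Z_YZ_{Y'},\qquad Z_{Y^{(p)}}\ge pZ_Y+(1-p)Z_YZ_{Y^{(p)}}, \]
and $\Lambda_{uv}(Z_X)\le2^{-S-4}$. Indeed, iterating these relations shows that such matrices dominate the expected matrices. Conversely, all expected matrices are strictly positive. So if $A_X(\eta)$ is finite, they are all finite, and they satisfy the relations.

Thus $H_S$ is defined by an explicit first-order formula over the ordered field of reals. By the Tarski--Seidenberg theorem it is semialgebraic. A positive semialgebraic function near $0$ is asymptotic to a constant times a rational power, by its Puiseux expansion \cite{BPR}. For each rational $q$, the statement $H_S=\Theta(\eta^{-q})$ is a first-order sentence, and is therefore decidable. Enumerating the rationals finds $\kappa_S$.
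\end{proof}

\section{Convergence Analysis}
We now show that plans of bounded size are almost as slow as arbitrary weights. Two lemmas are needed. The first is a converse to Lemma~\ref{L:cost}. The word that it provides is obtained by sampling the selections at random from the slowest weight sequence.

\begin{lemma}\label{L:sample}
Let $\eta$ be small and $T=\lfloor1/(100\gamma(\eta))\rfloor$. There are $\zeta\in[\eta/\log^C(1/\eta),\eta]$, vertices $u\ne v$, and a word $w$ of length $T$ such that $\Lambda_{uv}(A_w(\zeta))<1$ and $A_{w'}(\zeta)\le\zeta^{-3N}\J$ for every factor $w'$ of $w$.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

The second lemma replaces this word by a plan. We say that a plan \emph{has constant term $E$} if $A_w(0)=E$ for all its outputs $w$. All coefficients of $A_w$ are nonnegative, so such a plan satisfies
\begin{equation}\label{E:scale}
A_X(\zeta/\lambda)-E\le\big(A_X(\zeta)-E\big)/\lambda\qquad(\lambda\ge1).
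\end{equation}

\begin{lemma}\label{L:compress}
There is an integer $S$, computable from $\GG$, with the following property. Let $\zeta$ be small, let $|w|\le\zeta^{-N}$, and suppose that $A_{w'}(\zeta)\le\zeta^{-3N}\J$ for every factor $w'$ of $w$. Then some plan $X$ of size at most $S$ has constant term $A_w(0)$ and satisfies
\begin{equation}\label{E:dom}
A_X(\zeta/L)\le A_w(\zeta),\qquad \ell(X)\ge|w|/L,
\end{equation}
where $1\le L\le\log^C(1/\zeta)$.
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

\begin{theorem}\label{T:main}
Under Assumption~\ref{A}, there is a rational number $\kappa=\kappa(\GG)\in[1,\lfloor N/2\rfloor]$, computable from $\GG$, such that for small $\eta$,
\[ \frac{\eta^{\kappa}}{\log^C(1/\eta)}\le1-\rho(\eta)\le C\eta^{\kappa}. \]
\end{theorem}
\begin{proof}
Take $S$ from Lemma~\ref{L:compress} and set $\kappa=\kappa_S$. Lemma~\ref{L:alg} gives rationality, computability and the upper bound.

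For the lower bound, take $T,\zeta,u,v,w$ from Lemma~\ref{L:sample}. By \eqref{E:basic}, $T\le\eta^{-N}\le\zeta^{-N}$, so Lemma~\ref{L:compress} provides $X$ and $L$. The number $\Lambda_{uv}(A_w(0))$ is a nonnegative integer smaller than $1$, hence zero. Put $\xi=2^{-S-4}\zeta/L$. By \eqref{E:scale} and \eqref{E:dom}, $A_X(\xi)$ is finite and has cost at most $2^{-S-4}$. Consequently
\[ T/L\le H_S(\xi)\le C\xi^{-\kappa}. \]
Both $L$ and $\eta/\xi$ are bounded by powers of $\log(1/\eta)$, and $T\ge1/(200\gamma)$ for small $\eta$. This proves the lower bound. The range of $\kappa$ follows from \eqref{E:basic}.
\end{proof}

\begin{corollary}
Let $\kappa$ be the exponent of a strongly connected network. For small $\eta$ and all $k\ge K+1$, every run of \cite[Algorithm 2]{Cheng} satisfies
\[ \|\mathbf z(k)-\bar x^0\mathbf 1\|\le4\eta^{1-N}\|\mathbf x(K+1)\|_1\exp\Big(-\frac{\eta^\kappa(k-K-1)}{\log^C(1/\eta)}\Big). \]
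Some run has $\limsup_k\|\mathbf z(k)-\bar x^0\mathbf 1\|^{1/k}\ge1-C\eta^\kappa$.
\end{corollary}
\begin{proof}
By Lemma~\ref{L:half}, $\tau_{T_0}<1/2$ for $T_0=\lfloor C/\gamma\rfloor+1$. Hence $\tau_t\le2^{1-t/T_0}$ for all $t$. Combine this with \eqref{E:err}, the bound $\|\mathbf e(K+1)\|_1\le2\|\mathbf x(K+1)\|_1$, and Theorem~\ref{T:main}. The second claim holds because $\rho$ is the supremum of the rates of all runs.
\end{proof}

\begin{remark}
The size $S$ does not depend on $\eta$, but the expected loop counts do. The next section shows how this produces fractional exponents. The procedure that computes $\kappa$ is finite but far from practical.
\end{remark}

\section{Effect of the Network Structure}
In this section $\GG=\{\G\}$. Given selections $f_0,f_1,\dots$, an \emph{orbit} is a sequence with $\xi_{t+1}=f_t(\xi_t)$. An \emph{error} at time $t$ is a step from $i$ to a vertex of $\Nb_\G[i]\setminus\{f_t(i)\}$.

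\begin{lemma}\label{L:correct}
Suppose that some sequence of selections has two orbits that never meet, and that $r,P\ge1$ have the following property. Whenever a walk starts on one of the orbits, at any time, and makes fewer than $r$ errors, $P$ further error-free steps put it back on that orbit. Then $\gamma=O(\eta^r)$.
\end{lemma}
\begin{proof}
Use the matrices of the selections, so that each step is an error with conditional probability at most $N\eta$. Suppose that a walker is off its orbit at time $T$, and consider its errors since its last visit to the orbit. Either the last error occurred in the final $P$ steps, or there are $r$ errors with successive gaps at most $P$. This has probability at most $PN\eta+T(PN\eta)^r$, which is below $1/4$ for $T=\lfloor c\eta^{-r}\rfloor$. Thus $\tau_T\ge1/2$, and Lemma~\ref{L:half} applies.
\end{proof}

\subsection{Explicit Exponents}
For $m\ge2$, let $\G_m$ have vertices $0,1,\dots,m+1$ and links $i\to i-1$ and $0\to i$ for all $i\ge1$. Part i) below is elementary and is included for contrast.

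\begin{theorem}\label{T:ex}
The following statements hold.
\begin{enumerate}[i)]
\item A connected bidirectional network of diameter $D$ has $\gamma=\Theta(\eta^{\lceil D/2\rceil})$.
\item The network $\G_m$ has $\gamma=\Theta(\eta^{2-1/m})$.
\end{enumerate}
\end{theorem}
\begin{proof}
i) Let $r=\lceil D/2\rceil$. Any two vertices can reach a common vertex in $r$ steps, so $\tau_r\le1-\eta^r$. Conversely, the balls of radius $r-1$ around two vertices at distance $D$ are disjoint. Let $f$ fix both centers and move every other vertex of each ball one step toward its center. Lemma~\ref{L:correct} applies.

ii) Put $T=\lceil\eta^{-1+1/m}\rceil$, so that $T\eta\to0$ and $(T\eta)^m=\Theta(\eta)$.

\noindent\textbf{Lower bound on $\gamma$:} Take any admissible weights and two independent walkers starting at $i>j$. Let $q$ be the probability that the walker from $j$ visits $0$ by time $T$. In the step after its first visit, it lands on the other walker with probability at least $\eta$.

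If it avoids $0$ and the walker from $i$ reaches $1$ by time $T$, the two walkers also meet, because until then their difference changes by at most one per step. The walker from $i$ reaches $1$ with probability at least $\PP(\mathrm{Bin}(T,\eta)\ge m)\ge c\eta$. So they meet by time $T+1$ with probability at least $\max\{q\eta,(1-q)c\eta\}$. The coupling inequality gives $\tau_{T+1}\le1-c\eta$, and hence $\gamma\ge c\eta/T$.

\noindent\textbf{Upper bound on $\gamma$:} Repeat the following period, in which $f$ fixes all vertices that are not mentioned. Use $f(0)=1$ for $T$ steps, then $f(1)=0$ for one step, then $f(i)=i-1$ for all $i\ge2$ for $m$ steps, and finally $f(0)=m+1$ for one step.

During the first $T$ steps, a walker from $m+1$ leaves $\{2,\dots,m+1\}$ with probability at most $(T\eta)^m$. A walker from $1$ is at $0$ with probability at most $\eta$ at each time, and so leaves $\{0,1\}$ with probability at most $Tm\eta^2$. The remaining $m+2$ steps contain an error with probability $O(\eta)$. Therefore a period exchanges the positions $1$ and $m+1$ except with probability $O(\eta)$. After $\lfloor c/\eta\rfloor$ periods we still have $\tau\ge1/2$. Lemma~\ref{L:half} gives $\gamma\le C\eta/T$.
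\end{proof}

\begin{remark}
In the experiments of \cite{Cheng}, higher degrees give faster consensus. The worst case can behave in the opposite way. Add the links $i\to i+1$, $1\le i\le m$, to $\G_m$, and put $r=\lfloor(m+3)/4\rfloor$. The set $\{1,\dots,m+1\}$ contains two disjoint intervals of $2r-1$ vertices. The construction of part i) applies to them, so the exponent rises from below $2$ to at least $r$ when $m\ge5$.
\end{remark}

\subsection{Complexity of the Exponent}
\begin{theorem}\label{T:hard}
Given a strongly connected digraph $\G$, it is PSPACE-hard to distinguish $\kappa\ge3$ from $\kappa\le8/3$.
\end{theorem}
\begin{proof}
It is PSPACE-complete to decide whether given deterministic finite automata over an alphabet $\Sigma$ accept a common string \cite{Kozen}. Take their state sets to be disjoint, with transition function $\delta$ and initial states $q_1,\dots,q_k$. Add a blank $\flat$ with $\delta(q,\flat)=q$, and an end mark $\#$. The \emph{labels} are the elements of $\Sigma\cup\{\flat,\#\}$.

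For each state $q$ and each $a\in\Sigma\cup\{\flat\}$, the graph has a \emph{work vertex} $(q,a)$ with label $a$. One further work vertex $e$ has label $\#$. The other vertices are $p_0,p_1,p_2,g$, and $h_a,r_a$ for each label $a$. The links are:
\begin{enumerate}[a)]
\item $p_0\to p_1\to p_2\to p_0$, $e\to p_0$, and $p_2\to(q_i,\flat)$ for all $i$;
\item $(q,a)\to(\delta(q,a'),a')$ for $a'\in(\Sigma\cup\{\flat\})\setminus\{a\}$, and $(q,a)\to e$ if $q$ is accepting;
\item $h_a\to r_a$, and a link from $r_a$ to every work vertex whose label is not $a$;
\item a link to $g$ from every $r_a$ and every work vertex, and a link from $g$ to every vertex;
\item a link to every $h_a$ from every vertex other than $p_0,p_1,p_2$.
\end{enumerate}
The graph has polynomial size. It is strongly connected, since every vertex can reach $g$.

\noindent\textbf{Case I:} All automata accept $b_1\cdots b_l$. Let $\phi_0,\phi_1,\dots$ repeat the labels $\flat,b_1,\flat,\dots,b_l,\flat,\#$ with period $2l+2$. Congruences below are modulo this period. The two orbits are $\xi^+_t=h_{\phi_{t+2}}$ and $\xi^-_t=p_0$.

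Let $f_t$ send $p_0$ and $p_2$ to $p_0$. It sends $p_1$ to $p_2$ if $t\equiv-2$, and fixes $p_1$ otherwise. It sends $(q,\phi_t)$ to its out-neighbor with label $\phi_{t+1}$ if there is one, and sends $e$ to $p_0$ if $\phi_t=\#$. All other vertices go to $\xi^+_{t+1}$.

A first error from $\xi_t^+$ leads to some $h_a$ or to $r_{\phi_{t+2}}$. An immediate second error leads to some $h_a$ or $r_a$, to $g$, or to a work vertex whose label is not $\phi_{t+2}$. In every case, one error-free step returns to $\xi^+$.

A first error from $p_0$ leads to $p_1$. A second error before the return either keeps the walk in $\{p_1,p_2\}$ or brings it to some $(q_i,\flat)$ at a time $t\equiv0$. In the latter case, the selections make it read $b_1\cdots b_l$ and return to $p_0$ through $e$. Thus Lemma~\ref{L:correct} applies with $r=3$, and $\kappa\ge3$.

\noindent\textbf{Case II:} No string is accepted by all automata. Let $T=2\lceil C_1\eta^{-2/3}\rceil$ for a large constant $C_1$. We claim that $\tau_T<1-\eta^2/(4N)$ for small $\eta$. This gives $\gamma\ge\eta^2/(4NT)$, and so $\kappa\le8/3$.

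Suppose otherwise. By Lemma~\ref{L:color}, there are weights and colorings under which each walker is killed with probability at most $\eta^2/(4N)$. At each time $t\le T-2$, each walker has a \emph{heavy} vertex, which it occupies alive with probability at least $1/(2N)$. For $j=1,2$, every vertex within $j$ steps of the heavy vertex has that walker's color at time $t+j$. Otherwise the killing probability would be at least $\eta^2/(2N)$.

Every vertex outside $\{p_0,p_1\}$ reaches $g$ within two steps. So one of the two heavy vertices lies in $\{p_0,p_1\}$. Every vertex other than the $h_a$ reaches $p_0$ within two steps. So the other heavy vertex is some $h_a$, and we call its label $\phi_{t+2}$. The walker that is heavy in $\{p_0,p_1\}$ gives its color to $p_1$ at both times $t+1$ and $t+2$. Hence it is the same walker for all $t$, say the $-$ walker.

At each time $2\le t\le T$, the color $+$ is therefore given to $g$, to all $h_a$, and to all work vertices whose label is not $\phi_t$. Thus a $-$ walker at a vertex $(q,a)$ has at most one move that keeps it alive. If it enters $(q_i,\flat)$ at time $t+1$, it is forced to read a string that does not depend on $i$, until the label $\#$ occurs. If $\#$ occurs, some automaton rejects that string. In either event there is an index $i(t)$ such that, after entering $(q_{i(t)},\flat)$ at time $t+1$, the walker cannot leave the vertices $(q,a)$ alive by time $T$.

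The $-$ walker starts in $\{p_0,p_1\}$. Ignoring killing, it first reaches $p_2$ at a time $t<T/2$ with probability at least $\PP(\mathrm{Bin}(T/2-1,\eta)\ge2)\ge c(T\eta)^2$. It then enters $(q_{i(t)},\flat)$ with probability at least $\eta$. In each later step, if still alive, it moves to $g$ with probability at least $\eta$. Hence it is killed with probability at least $cT^3\eta^4$, with an absolute constant $c$. For large $C_1$ this exceeds $\eta^2/(4N)$, a contradiction.
\end{proof}

\section{Conclusion}
We showed that, on every strongly connected network, the worst-case gap of push-sum with weight floor $\eta\to0$ is a rational power of $\eta$ up to a polylogarithmic factor. The exponent is computable, can be fractional, and is PSPACE-hard to determine. We have not settled whether the logarithmic factor in Theorem~\ref{T:main} is ever necessary, which rational numbers occur as exponents, or whether the exponent can be computed in polynomial space.

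\appendix
\section{Proof of Lemma~\ref{L:sample}}
The key estimate concerns chains with few states. It bounds the expected number of times at which two copies of the chain could separate and never meet again.

\begin{lemma}\label{L:inf}
Let $X_0,\dots,X_T$, $T\ge1$, be a time-inhomogeneous Markov chain with two absorbing states $0$ and $1$. Suppose that it has at most $m$ other states, called live, at each time, and none at time $T$. Let $d_t(x)$ be the probability that two independent copies started from $x$ at time $t$ differ at all times $t+1,\dots,T$. For every initial law, every $b\in\{0,1\}$ and every $0<\varepsilon\le1/2$,
\[ \sum_{t<T}\EE\,d_t(X_t)\le\big(8\lceil\log_2(1/\varepsilon)\rceil\big)^m\,\PP(X_T=b)+(5T)^m\varepsilon . \]
\end{lemma}
\begin{proof}
We use induction on $m$. The case $m=0$ is trivial, since $d_t$ vanishes at absorbing states. For $m\ge1$, put $\lambda=\lceil\log_2(1/\varepsilon)\rceil$, $L=(8\lambda)^{m-1}$ and $\varepsilon'=(5T)^{m-1}\varepsilon$. Let $p=\PP(X_T=b)$ and $a_t=\PP(X_t\text{ is live})$. We first prove
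\begin{equation}\label{E:weighted}
\sum_{t<T}a_t\,\EE\,d_t(X_t)\le2(1+L)p+T\varepsilon'.
\end{equation}

Let $Q_t$ be the transition matrices. Draw $\varphi_t(x)$ from $Q_t(x,\cdot)$, independently for all $t$ and $x$. Let $\sigma_t(x)\in\{0,1\}$ be the endpoint reached from $x$ at time $t$ by following these maps. Two such paths move independently until they meet, and together afterwards. Hence $d_t(x)=\EE\Delta_t(x)$, where
\[ \Delta_t(x)=\sum_{y,y':\ \sigma_{t+1}(y)\ne\sigma_{t+1}(y')}Q_t(x,y)Q_t(x,y'). \]
Let $Y$ follow the maps from an independent initial state with the law of $X_0$. Take $X$ independent of $Y$ and the maps. The left side of \eqref{E:weighted} equals $\sum_t\EE[d_t(X_t);\,Y_t\text{ is live}]$. We split it into two parts.

\noindent\textbf{Terms with $X_t=Y_t$:} The quantity $\EE[d_t(X_t);X_t=Y_t]$ is the probability that $t$ is the last meeting time of $X$ and $Y$. These terms sum to at most $\PP(X_T\ne Y_T)\le2p$.

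\noindent\textbf{Terms with $X_t\ne Y_t$:} Since $\Delta_t$ is independent of $(X_t,Y_t)$, we may replace $d_t$ by $\Delta_t$. Let $\nu$ be the absorption time of $Y$. Condition on $Y$ and on all maps at times $t\ge\nu$. The values $\varphi_t(x)$ with $t<\nu$ and $x\ne Y_t$ remain independent with their original laws.

Define a reduced chain on the times $0,\dots,\nu$. For $t<\nu$, identify the live state $Y_t$ with the absorbing state $Y_T$. At time $\nu$, identify each $x$ with $\sigma_\nu(x)$. This chain has at most $m-1$ live states at each time. For $t<\nu$ and $x\ne Y_t$, the conditional mean of $\Delta_t(x)$ is the quantity $d_t(x)$ of the reduced chain.

Split the times $t<\nu$ with $X_t\ne Y_t$ into maximal intervals, called excursions. There are at most $T$ of them. From the start of an excursion, $X$ evolves as the reduced chain until it hits $Y$ or reaches time $\nu$. Apply the induction hypothesis at that start, with terminal state $1-Y_T$. The expected contribution of the excursion is at most $\varepsilon'$ plus $L$ times the probability that it lasts until $\nu$ and has $\sigma_\nu(X_\nu)\ne Y_T$.

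At most one excursion lasts until $\nu$. So these terms sum to at most $L\,\PP(\sigma_\nu(X_\nu)\ne Y_T)+T\varepsilon'$. Given $Y$, the maps at times $t\ge\nu$ have their original laws, because $Y$ is then absorbed. The last probability therefore equals $\PP(X_T\ne Y_T)\le2p$. This proves \eqref{E:weighted}.

To remove the weights $a_t$, divide time into epochs. An epoch that starts at time $t_0$ with $a_{t_0}>0$ lasts as long as $a_t\ge a_{t_0}/2$. Apply \eqref{E:weighted} from time $t_0$, conditionally on $X_{t_0}$ being live. It shows that the epoch contributes at most $4(1+L)p+2a_{t_0}T\varepsilon'$ to $\sum_t\EE\,d_t(X_t)$. The values $a_{t_0}$ sum to at most $2$ over the epochs. After $\lambda$ epochs, $\EE\,d_t(X_t)\le a_t\le\varepsilon$. The total is at most
\[ 4\lambda(1+L)p+4T\varepsilon'+T\varepsilon\le8\lambda Lp+5T\varepsilon'. \qedhere \]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:sample}]
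By \eqref{E:basic}, $1\le T\le\eta^{-N}$. Also $\tau_T\ge\rho^T\ge0.99$. Lemma~\ref{L:color} gives admissible $W_t$ on graphs $\G_t$, vertices $u\ne v$, and colorings under which each walker is killed with probability at most $0.01$.

Draw $f_t(i)$ from row $i$ of $W_t$, independently for all $t$ and $i$. Let $w$ be the word with letters $(\G_t,f_t,\chi_{t+1})$. Put $\zeta=\theta\eta$, where $\theta$ is chosen below. Write $A^\circ$ for the matrices defined like $A(\zeta)$ but without the term $\zeta^{7N}\J$. They are block diagonal with respect to the sign.

\noindent\textbf{Step 1: Expected matrices.} Fix a sign and omit it from the indices. Let $Q_t$ be the transition matrix of the killed walker on $\V\cup\{\dagger\}$, extended by $Q_t(*,*)=1$. Every weight on $\Nb_{\G_t}[y]$ is at least $\eta$. So the letter $a$ at time $t$ satisfies
\begin{align*}
\EE F_a\big((x,y),(x',y')\big)&=Q_t(x,x')Q_t(y,y'),\\
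\zeta\,\EE B_a\big((x,y),(x',y')\big)&\le\theta\,Q_t(y,x')Q_t(y,y').
\end{align*}

Define two matrices indexed by the $n_0=(T+1)(N+1)$ pairs of a time and a state. For $t\le t'$, let $M((t,y),(t',z))$ be the transition probability of the killed walker. For $t<t'$, let $\Gamma((t,y),(t',z))$ be the probability that two independent copies started from $(t,y)$ differ at all times $t+1,\dots,t'$ and the second ends at $z$. All other entries are zero.

Let $w'$ be the factor from time $t$ to time $t'$. Its letters are independent, so $\EE A^\circ_{w'}$ is the product of their expected matrices. Expand this product according to the positions of the $B$ factors, and sum over the first coordinates. The initial run of $F$ factors contributes at most $M$. Each $B$ factor, together with the run of $F$ factors after it, contributes at most $\theta\Gamma$. Therefore
\begin{equation}\label{E:series}
\sum_{x'}\EE A^\circ_{w'}\big((x,y),(x',z)\big)\le\sum_{k\ge0}\theta^k(M\Gamma^k)\big((t,y),(t',z)\big).
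\end{equation}

\noindent\textbf{Step 2: Summing the series.} For $t<t'$, apply Lemma~\ref{L:inf} to the walker started from $(t,y)$. Regard all $N+1$ states as live before $t'$. At time $t'$, rename $z$ as $1$ and every other state as $0$. Then $\Gamma((t'',x),(t',z))\le d_{t''}(x)$ for $t\le t''<t'$.

Put $\delta=1/(100n_0)$ and choose $\varepsilon$ with $(5T)^{N+1}\varepsilon=\delta/2$. We obtain
\[ M\Gamma\le LM+\tfrac\delta2\J,\qquad L=\big(8\lceil\log_2(1/\varepsilon)\rceil\big)^{N+1}=O\big(\log^{N+1}(1/\eta)\big). \]
Let $M'=(\mathbf I+\delta\J)M$. Since $\mathbf I\le M\le\J$, we have $\delta\J\le M'$ and $M\le M'\le M+0.01\J$. Moreover,
\[ M'\Gamma\le LM'+\tfrac\delta2(1+\delta n_0)\J\le(L+1)M'. \]
Choose $\theta=1/(2L+2)$, which is the same for both signs. The series in \eqref{E:series} is then at most $2M'\le2M+0.02\J$.

\noindent\textbf{Step 3: Choosing the word.} It follows that $\EE\Lambda_{uv}(A_w^\circ)\le0.08$, and that every entry of every $A^\circ_{w'}$ has mean at most $3$. There are at most $T^2$ factors. By Markov's inequality, some outcome has $\Lambda_{uv}(A^\circ_w)\le1/2$ and all entries of all $A^\circ_{w'}$ at most $6n^2T^2$. For small $\eta$, this bound is at most $\beta=\zeta^{-2N-1}$.

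Finally, restore the terms $\zeta^{7N}\J$. Expanding according to their positions shows that each entry of each factor increases by at most
\[ \beta\sum_{k\ge1}\big(T\zeta^{7N}n^2\beta\big)^k=O(\zeta^{2N-2}). \]
Since $N\ge2$, both conclusions hold for small $\eta$.
\end{proof}

\section{Proof of Lemma~\ref{L:compress}}
We use Simon's factorization forest theorem \cite{Simon}. Let $h$ be a homomorphism from the nonempty words onto a finite semigroup $\mathcal S$. Then every word is the root of an ordered tree of height at most $9|\mathcal S|$ with the following properties. The leaves are letters, and every inner node is the concatenation of its children. An inner node either has two children, or has at least three children that $h$ maps to one and the same idempotent.

\begin{proof}[Proof of Lemma~\ref{L:compress}]
\noindent\textbf{Step 1: A finite semigroup.} For any word $g$, write $A_g(\zeta)=E_g+R_g(\zeta)$ with $E_g=A_g(0)$. The matrix $E_g$ is the zero-one matrix of a partial map. The entries of $R_g$ are polynomials with nonnegative integer coefficients.

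Each entry of $R_g$ contains a monomial of degree at most $14N$. This is clear for one letter. For a longer word, use $\zeta^{7N}\J$ in the first and last letters, and follow the $F$ transitions among indices with $x=*$ in between. These transitions are never omitted. Thus, for $\zeta\le1$,
\begin{equation}\label{E:floor}
R_g(\zeta)\ge\zeta^{14N}\J.
\end{equation}

Let $h(g)$ consist of $E_g$ and the lowest degrees of the entries of $R_g$. There is no cancellation, so $h(g)$ and $h(g')$ determine $h(gg')$. Hence $h$ is a homomorphism onto a finite semigroup $\mathcal S$, which is computable from $\GG$.

Each $e\in\mathcal S$ is the image of a word $\bar e$ of length at most $|\mathcal S|$. Let $C_0\ge1$ bound the entries of all $R_{\bar e}(1)$. If $h(g)=e$, then $R_{\bar e}(\zeta)\le C_0R_g(\zeta)$, and so
\begin{equation}\label{E:short}
A_{\bar e}(\zeta/C_0)\le A_g(\zeta).
\end{equation}

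\noindent\textbf{Step 2: Induction over the tree.} We show that every node $w'$ of height at most $j$ in the tree of $w$ has a plan of size at most $S_j$, with constant term $E_{w'}$, that satisfies \eqref{E:dom} for $w'$ with $L=L_j$. Here $S_0=L_0=1$, $S_{j+1}=2S_j+2|\mathcal S|+1$, and each $L_j$ is bounded by a power of $\log(1/\zeta)$. Taking $j=9|\mathcal S|$ then proves the lemma. Note that \eqref{E:dom} remains true when $L$ increases.

A leaf is its own plan. At a node with two children, concatenate their plans. Now let $w'=w_1\cdots w_m$, where $m\ge3$ and all children have height at most $j$ and the same idempotent image $e$. If $w_1$ or $w_m$ has length at least $|w'|/3$, keep its plan and replace the other children together by $\bar e$, using \eqref{E:short}.

Otherwise the interior children have total length at least $|w'|/3$. Classify each interior child $w_i$ by the parity of $i$, by $\lfloor\log_2|w_i|\rfloor$, and by the integer parts of the binary logarithms of the entries of $R_{w_i}(\zeta)$. By \eqref{E:floor} and the hypotheses, there are at most $Q=O(\log^{n^2+1}(1/\zeta))$ classes.

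Some class $w_{i_1},\dots,w_{i_r}$ has total length at least $|w'|/(3Q)$. Its members have lengths within a factor $2$ of each other, so $|w_{i_1}|\ge|w'|/(6Qr)$. Let $X$ be the plan of $w_{i_1}$, and put $L'=\max\{2L_j,C_0\}$. By \eqref{E:scale},
\[ A_X(\zeta/L')\le E_{w'}+\tfrac12R_{w_{i_1}}(\zeta)\le A_{w_{i_l}}(\zeta)\qquad(1\le l\le r). \]

Set $U=A_{\bar e}(\zeta/L')$ and $Y=A_X(\zeta/L')U$. For each $1\le k\le r$, write $w'=g_0w_{i_1}g_1\cdots w_{i_k}g_k$. The indices $i_l$ are interior and have equal parity. Hence every $g_l$ is a nonempty product of children and has image $e$. By \eqref{E:short} and the hypothesis on factors,
\begin{equation}\label{E:power}
UY^k\le A_{w'}(\zeta),\qquad Y^k\le\zeta^{-3N}\J\qquad(1\le k\le r).
\end{equation}

\noindent\textbf{Step 3: Introducing the loop.} Put $\lambda=21N\ln(1/\zeta)$ and $p=\min\{1,\lambda/r\}$, and define
\[ X'=\bar e\,(X\bar e)^{(p)}. \]
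Its size is at most $S_{j+1}$. It has constant term $E_{w'}$ because $e$ is idempotent. Moreover, $A_{X'}(\zeta/L')=\EE[UY^k]$, where $k$ is the loop count.

For $l\ge1$, we have $\PP(k>lr)\le\zeta^{21Nl}$. If $lr<k\le(l+1)r$, then by \eqref{E:power} the entries of $UY^k=(UY^{k-lr})(Y^r)^l$ are at most $\zeta^{-3N}(n\zeta^{-3N})^l$. So the counts $k>r$ contribute at most
\[ \zeta^{-3N}\sum_{l\ge1}(n\zeta^{18N})^l\le\zeta^{14N} \]
to each entry, for small $\zeta$. With \eqref{E:floor} and \eqref{E:power}, this gives $A_{X'}(\zeta/L')\le E_{w'}+2R_{w'}(\zeta)$. By \eqref{E:scale}, $A_{X'}(\zeta/(2L'))\le A_{w'}(\zeta)$. Finally,
\[ \ell(X')\ge\frac{\ell(X)}p\ge\frac r\lambda\cdot\frac{|w_{i_1}|}{L_j}\ge\frac{|w'|}{6Q\lambda L_j}. \]
Thus $L_{j+1}=\max\{2L',6Q\lambda L_j\}$ works in all cases.
\end{proof}

\end{document}
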